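# A Short Proof of Asymptotic Efficiency for Quasi-Newton Type Identification with Quantized Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhao and Zhang (2023) showed that their information-based identification (IBID) algorithm asymptotically attains the Cramér-Rao lower bound under fixed thresholds and bounded persistent excitations. This paper gives a short, self-contained proof for the same algorithm under the same conditions. The prediction errors and the projection corrections are kept on the left side of the usual Lyapunov inequality. That one inequality then bounds every term by which the information-weighted estimation error differs from the score at the true parameter. No recursion for higher moments or for the covariance matrix is needed. The proof also improves the covariance remainder from $o(1/k)$ to $O(k^{-3/2}\log k)$.

## 1 Introduction

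### 1.1 Background and motivations

Many sensors report only the interval in which a signal lies. An identification algorithm that uses such data is naturally judged against the Cramér-Rao (CR) lower bound, and it is called asymptotically efficient if its error covariance agrees with that bound to leading order.

The IBID algorithm of Wang et al. (2023) is a projected Quasi-Newton recursion with this property. It allows several fixed thresholds and needs neither periodic nor independent inputs. Two features complicate its analysis. The gains depend on the estimates, and the projection is taken in a random, time-varying metric. This paper shows that one scalar inequality deals with both.

### 1.2 Related literature

Efficient identification from quantized data was established for periodic inputs by Wang and Yin (2007), for independent inputs and adaptive thresholds by You (2015), and for first-order systems under bounded persistent excitations by Zhang et al. (2021).

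Wang et al. (2023) treated systems of any order. Their proof bounds the mean of a Lyapunov function and then its higher powers by further recursions. It compares the projected and unprojected iterates by Markov's inequality. It then solves a matrix recursion for the error covariance with an auxiliary gain sequence, once for the convergence rate and again for efficiency.

Other recent work changes the algorithm. Han et al. (2024) removed the projection and obtained efficiency for first-order systems. Zhang and Guo (2023) and Li et al. (2026) proved efficiency of two-step algorithms, for saturated and binary observations respectively. They allow feedback regressors and do not need the noise condition (2) below. Their gains rely on a separate preliminary estimate, so their theorems do not cover the IBID algorithm.

The closest argument to the present one is that of Li et al. (2026). They telescope the information-weighted error of a projection-free recursion and reach the remainder $O(k^{-3/2}\log k)$, using moments of the preliminary estimate up to order eight. The same telescoping is used in Section 4.3. It belongs to the theory of asymptotically linear recursive estimators; see Sharia (2007).

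Two further ideas are borrowed. Summing a quadratic Lyapunov inequality to bound the accumulated prediction errors is standard for least squares and online Newton methods (Lai and Wei, 1982; Hazan et al., 2007; Zhang et al., 2022). Bounding the total size of a reflection term by means of an interior ball comes from the Skorokhod problem in convex domains (Tanaka, 1979; Cépa, 1998). Everything needed from these sources is proved below.

### 1.3 Main contributions

- The efficiency theorem of Wang et al. (2023, Theorem 4.3) is derived from one estimate, Lemma 4.2, which bounds the estimation error, the prediction errors and the projection corrections together. The only martingale property used is orthogonality of increments.
- The same estimate gives their other convergence results for the IBID algorithm (Theorems 4.1 and 4.2 and Corollary 4.1 there) in a few lines, with explicit remainders.
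- The original proof takes the parameter to be interior to the prior set. This paper shows that efficiency can fail on the boundary, while the mean square rate $O(1/k)$ remains valid there.

Section 2 sets out the model, and Section 3 states the algorithm and the results. Section 4 contains all proofs. Section 5 gives the boundary example, and Section 6 concludes.

*Notation.* $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. Write $\|x\|_Q^2=x^TQx$ for $Q>0$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c$ and $K$ denote positive deterministic constants that do not depend on time indices and may change from line to line.

## 2 Problem formulation

### 2.1 Observation model

The system is
$$
y_k=\phi_k^T\theta+d_k,\qquad k=1,2,\ldots, \tag{1}
$$
with known deterministic regressors $\phi_k\in\mathbb R^n$, an unknown parameter $\theta\in\mathbb R^n$ and noise $d_k$. Fix thresholds $-\infty=C_0<C_1<\cdots<C_m<C_{m+1}=\infty$, where $m\ge1$. The sensor reports $q_k=i$ when $C_i<y_k\le C_{i+1}$. Let $\mathcal F_k=\sigma(d_1,\ldots,d_k)$.

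### 2.2 Assumptions

**Assumption 2.1.** $\theta$ lies in a known compact convex set $\Omega$. Put $\bar\theta=\max_{\eta\in\Omega}\|\eta\|$.

**Assumption 2.2.** $\sup_k\|\phi_k\|\le\bar\phi<\infty$ and $\liminf_{k\to\infty}\lambda_{\min}\big(\frac1k\sum_{l=1}^k\phi_l\phi_l^T\big)>0$.

**Assumption 2.3.** The $d_k$ are independent $N(0,\sigma^2)$ variables, with distribution function $F$ and density $f$.

**Assumption 2.4.** With $J=[-\bar\phi\bar\theta,\bar\phi\bar\theta]$,
$$
2\min_{x\in J}f(C_i-x)\ \ge\ \max_{x\in J}f(C_i-x),\qquad i=1,\ldots,m. \tag{2}
$$

**Remark 2.1.** These are Assumptions 2.1–2.3 and condition (31) of Wang et al. (2023). Closedness of $\Omega$ is implicit there, since the projection onto $\Omega$ must exist.

## 3 The IBID algorithm and its properties

### 3.1 Cramér-Rao lower bound

For $x\in\mathbb R$ and $i=1,\ldots,m+1$, define
$$
H_i(x)=F(C_i-x)-F(C_{i-1}-x),\qquad
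\alpha_i(x)=\frac{H_i'(x)}{H_i(x)},\qquad
\rho(x)=\sum_{i=1}^{m+1}\alpha_i(x)^2H_i(x).
$$
These functions are smooth because $H_i>0$, and $\rho>0$ because $H_1'\ne0$. Since $\sum_iH_i=1$,
$$
\sum_{i=1}^{m+1}\alpha_i(x)H_i(x)=0. \tag{3}
$$

Put $x_k=\phi_k^T\theta$. The log-likelihood of $q_1,\ldots,q_k$ is $\sum_{l\le k}\log H_{q_l+1}(x_l)$. Its gradient in $\theta$ is the score
$$
S_k=\sum_{l=1}^k\phi_ls_l^*,\qquad s_l^*=\alpha_{q_l+1}(x_l).
$$
The variable $s_l^*$ is independent of $\mathcal F_{l-1}$, has mean zero by (3), and has variance $\rho(x_l)$. Hence the CR lower bound is
$$
\Delta_k=\big(\mathbb ES_kS_k^T\big)^{-1}=\Big(\sum_{l=1}^k\rho(x_l)\phi_l\phi_l^T\Big)^{-1}. \tag{4}
$$
By Assumption 2.2 it exists for all large $k$, and statements involving $\Delta_k$ refer to such $k$.

### 3.2 The IBID algorithm

**Algorithm 1** (Wang et al., 2023). Fix $\hat\theta_0\in\Omega$ and $\hat P_0>0$. For $k\ge1$, perform the following steps.

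1. *Weights and converted observation:*
$$
\hat x_k=\phi_k^T\hat\theta_{k-1},\qquad \hat\beta_k=\rho(\hat x_k),\qquad s_k=\alpha_{q_k+1}(\hat x_k).
$$
2. *Estimation:*
$$
\hat P_k^{-1}=\hat P_{k-1}^{-1}+\hat\beta_k\phi_k\phi_k^T,\qquad
z_k=\hat\theta_{k-1}+\hat P_k\phi_ks_k,\qquad
\hat\theta_k=\arg\min_{\eta\in\Omega}\|z_k-\eta\|_{\hat P_k^{-1}}. \tag{5}
$$

The estimation error is $\tilde\theta_k=\hat\theta_k-\theta$.

**Remark 3.1.** The original formulation subtracts $\sum_i\alpha_i(\hat x_k)H_i(\hat x_k)$ from $s_k$, and this sum is zero by (3). It also updates $\hat P_k$ in Sherman–Morrison form and writes the gain as $\hat P_{k-1}\phi_k/(1+\hat\beta_k\phi_k^T\hat P_{k-1}\phi_k)$, which equals $\hat P_k\phi_k$. The two formulations therefore produce the same iterates.

### 3.3 Convergence properties

**Theorem 3.1.** *Under Assumptions 2.1–2.4, $\tilde\theta_k\to0$ almost surely and in mean square. For $r=2,3,\ldots$,*
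$$
\mathbb E\|\tilde\theta_k\|^{2r}=O(k^{-2}\log^2k)=o(1/k).
$$

See Section 4.1 for the proof.

### 3.4 Asymptotic efficiency

The first result compares the gain matrix with the CR lower bound.

**Theorem 3.2.** *Under Assumptions 2.1–2.4, $\mathbb E\|\hat P_k-\Delta_k\|=O(k^{-3/2}\sqrt{\log k})$. In particular, $k(\mathbb E\hat P_k-\Delta_k)\to0$.*

The second is the main theorem.

**Theorem 3.3.** *Let Assumptions 2.1–2.4 hold, and let $\theta$ be an interior point of $\Omega$. Then*
$$
\|\tilde\theta_k-\Delta_kS_k\|_{L^2}=O\Big(\frac{\log k}{k}\Big),\qquad
\mathbb E\tilde\theta_k\tilde\theta_k^T=\Delta_k+O\Big(\frac{\log k}{k^{3/2}}\Big). \tag{6}
$$
*In particular, $\mathbb E\|\tilde\theta_k\|^2=O(1/k)$, and the algorithm is asymptotically efficient:*
$$
\lim_{k\to\infty}k\big(\mathbb E\tilde\theta_k\tilde\theta_k^T-\Delta_k\big)=0. \tag{7}
$$

Sections 4.2 and 4.3 prove these two theorems.

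**Remark 3.2.** Wang et al. (2023) introduce the interior condition within their proof (Section 5.6 there), as involving no loss of generality. It is placed in the statement here because (7) can be false without it; see Example 1.

Their Theorem 4.1 asserts the rate $O(1/k)$ for every $\theta\in\Omega$. The following supplement shows that this assertion does hold on the boundary. It is not used in the proofs of Theorems 3.1–3.3.

**Proposition 1.** *Under Assumptions 2.1–2.4, $\mathbb E\|\tilde\theta_k\|^2=O(1/k)$ also when $\theta\in\partial\Omega$.*

See Section 4.4 for the proof.

## 4 Proofs of the main results

Write
$$
R_k=\hat P_k^{-1},\qquad e_k=\hat x_k-x_k=\phi_k^T\tilde\theta_{k-1},\qquad \nu_k=R_k(z_k-\hat\theta_k).
$$
Thus $e_k$ is the prediction error and $\nu_k$ is the weighted projection correction.

Both $x_k$ and $\hat x_k$ lie in the compact interval $J$. On $J$, the functions $\alpha_i$ and $\rho$ are bounded and Lipschitz, and $\rho\ge c$. Together with Assumption 2.2 and $R_0>0$, this gives the deterministic bounds
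$$
ckI_n\le R_k\le KkI_n\quad(k\ge1),\qquad \|\Delta_k\|\le K/k. \tag{8}
$$

### 4.1 Proof of Theorem 3.1

Two lemmas are needed. The first computes the conditional mean of $s_k$. Its summation by parts and its use of (2) follow Wang et al. (2023, Section 5.6).

**Lemma 4.1.** *There are uniformly bounded $\mathcal F_{k-1}$-measurable variables $\gamma_k$ such that*
$$
\mathbb E[s_k\mid\mathcal F_{k-1}]=-\gamma_ke_k,\qquad
|\gamma_k-\hat\beta_k|\le K|e_k|,\qquad
2\gamma_k-\hat\beta_k\ge c .
$$

**Proof.** Since $f'(t)=-tf(t)/\sigma^2$,
$$
\sigma^2\alpha_i(u)=\mathbb E[d_1\mid C_{i-1}-u<d_1\le C_i-u].
$$
These intervals are disjoint and move to the right as $i$ grows. Hence $w_i(u):=\alpha_{i+1}(u)-\alpha_i(u)>0$.

Let $g(u,x)=\sum_{i=1}^{m+1}\alpha_i(u)H_i(x)$, so that $\mathbb E[s_k\mid\mathcal F_{k-1}]=g(\hat x_k,x_k)$. Then $g(u,u)=0$ by (3), and $\partial_xg(u,u)=\rho(u)$. Therefore $g(u,x)=(x-u)\gamma(u,x)$, where
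$$
\gamma(u,x)=\int_0^1\partial_xg\big(u,u+t(x-u)\big)\,dt
$$
is smooth and $\gamma(u,u)=\rho(u)$. Taking $\gamma_k=\gamma(\hat x_k,x_k)$ gives boundedness and the first two claims.

Summation by parts gives $\partial_xg(u,x)=\sum_{i=1}^mw_i(u)f(C_i-x)$. Hence
$$
2\gamma(u,x)-\rho(u)=\sum_{i=1}^mw_i(u)\int_0^1\Big[2f\big(C_i-u-t(x-u)\big)-f(C_i-u)\Big]dt .
$$
For $u,x\in J$, each integrand is continuous, nonnegative by (2), and positive at $t=0$. So the continuous function $2\gamma-\rho$ is positive on $J\times J$ and has a positive minimum there. ∎

Consequently, $\varepsilon_k=s_k+\gamma_ke_k$ is a uniformly bounded martingale difference sequence.

Let $\omega\ge0$ be the distance from $\theta$ to $\partial\Omega$, and define
$$
W_k=1+k\|\tilde\theta_k\|^2+\sum_{l=1}^ke_l^2+\omega\sum_{l=1}^k\|\nu_l\| .
$$

**Lemma 4.2.** $\|W_k\|_{L^2}=O(\log k)$.

**Proof.** The first-order optimality condition for the projection in (5) is
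$$
\nu_k^T(\hat\theta_k-\eta)\ge0\qquad\text{for all }\eta\in\Omega. \tag{9}
$$
If $\nu_k\neq0$, choose $\eta=\theta+\omega\nu_k/\|\nu_k\|\in\Omega$. This shows that, in all cases,
$$
\nu_k^T\tilde\theta_k\ge\omega\|\nu_k\|. \tag{10}
$$

For $\eta\in\Omega$, put $V_k(\eta)=\|\hat\theta_k-\eta\|_{R_k}^2$ and $e_k(\eta)=\phi_k^T(\hat\theta_{k-1}-\eta)$. By (5),
$$
(\hat\theta_k-\eta)+\hat P_k\nu_k=(\hat\theta_{k-1}-\eta)+\hat P_k\phi_ks_k. \tag{11}
$$
Take squared $R_k$-norms in (11). Drop $\nu_k^T\hat P_k\nu_k\ge0$ on the left, and use $s_k^2\phi_k^T\hat P_k\phi_k\le K/k$ on the right. The result is
$$
V_k(\eta)+2\nu_k^T(\hat\theta_k-\eta)\le V_{k-1}(\eta)+\hat\beta_ke_k(\eta)^2+2e_k(\eta)s_k+K/k. \tag{12}
$$
Now set $\eta=\theta$, write $V_k=V_k(\theta)$, and substitute $s_k=\varepsilon_k-\gamma_ke_k$. By (10) and Lemma 4.1,
$$
V_k+ce_k^2+2\omega\|\nu_k\|\le V_{k-1}+2e_k\varepsilon_k+K/k. \tag{13}
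$$
Summing (13) and using $V_k\ge ck\|\tilde\theta_k\|^2$ gives, for $k\ge2$,
$$
W_k\le K\log k+K\Big|\sum_{l=1}^ke_l\varepsilon_l\Big| .
$$
In particular, $\|W_k\|_{L^2}$ is finite. Martingale differences are orthogonal, so
$$
\mathbb E\Big(\sum_{l=1}^ke_l\varepsilon_l\Big)^2\le K\,\mathbb E\sum_{l=1}^ke_l^2\le K\|W_k\|_{L^2}.
$$
Thus $\|W_k\|_{L^2}\le K\log k+K\|W_k\|_{L^2}^{1/2}$. The lemma follows from $K\sqrt a\le(a+K^2)/2$. ∎

**Proof of Theorem 3.1.** Since $\|\tilde\theta_k\|^2\le W_k/k$, Lemma 4.2 gives $\mathbb E\|\tilde\theta_k\|^4=O(k^{-2}\log^2k)$. This implies mean square convergence. The bound is summable, so $\sum_k\|\tilde\theta_k\|^4<\infty$ and $\tilde\theta_k\to0$ almost surely. The cases $r>2$ follow from $\|\tilde\theta_k\|\le2\bar\theta$. ∎

### 4.2 Proof of Theorem 3.2

By (4) and (5),
$$
R_k-\Delta_k^{-1}=R_0+\sum_{l=1}^k\big(\rho(\hat x_l)-\rho(x_l)\big)\phi_l\phi_l^T .
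$$
The Lipschitz property of $\rho$ and the Cauchy–Schwarz inequality give
$$
\|R_k-\Delta_k^{-1}\|\le K+K\sum_{l=1}^k|e_l|\le K\sqrt{kW_k}. \tag{14}
$$
Since $\hat P_k-\Delta_k=\hat P_k(\Delta_k^{-1}-R_k)\Delta_k$, (8) yields $\|\hat P_k-\Delta_k\|\le Kk^{-3/2}\sqrt{W_k}$. Take expectations and apply Lemma 4.2. ∎

### 4.3 Proof of Theorem 3.3

Here $\omega>0$. Multiplying (11) by $R_k$, with $\eta=\theta$, gives
$$
R_k\tilde\theta_k=R_{k-1}\tilde\theta_{k-1}+\phi_k\varepsilon_k+(\hat\beta_k-\gamma_k)e_k\phi_k-\nu_k .
$$
Sum this identity and subtract $S_k+(R_k-\Delta_k^{-1})\tilde\theta_k$ from both sides:
$$
\begin{aligned}
\Delta_k^{-1}\tilde\theta_k-S_k={}&\sum_{l=1}^k\phi_l(\varepsilon_l-s_l^*)\\
&+\Big[R_0\tilde\theta_0+\sum_{l=1}^k(\hat\beta_l-\gamma_l)e_l\phi_l-\sum_{l=1}^k\nu_l-(R_k-\Delta_k^{-1})\tilde\theta_k\Big].
\end{aligned}\tag{15}
$$

The first sum is a martingale, and $|\varepsilon_l-s_l^*|\le|s_l-s_l^*|+|\gamma_le_l|\le K|e_l|$ because the $\alpha_i$ are Lipschitz on $J$. Its second moment is therefore at most $K\,\mathbb EW_k$.

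Each of the four terms in brackets has norm at most $KW_k$:

- the first is constant, and $W_k\ge1$;
- the second is bounded by $K\sum_le_l^2$, by Lemma 4.1;
- the third is bounded by $W_k/\omega$;
- the fourth is bounded by $K\sqrt{kW_k}\cdot\sqrt{W_k/k}$, by (14).

By Lemma 4.2, the right side of (15) is thus $O(\log k)$ in $L^2$. Multiplying by $\Delta_k$ shows that $\zeta_k=\tilde\theta_k-\Delta_kS_k$ satisfies $\|\zeta_k\|_{L^2}=O(k^{-1}\log k)$.

By (4), $\mathbb E(\Delta_kS_k)(\Delta_kS_k)^T=\Delta_k$, so $\|\Delta_kS_k\|_{L^2}=O(k^{-1/2})$. The Cauchy–Schwarz inequality now gives
$$
\big\|\mathbb E\tilde\theta_k\tilde\theta_k^T-\Delta_k\big\|
\le2\|\Delta_kS_k\|_{L^2}\|\zeta_k\|_{L^2}+\|\zeta_k\|_{L^2}^2=O(k^{-3/2}\log k).
$$
This proves (6) and (7). Taking traces gives $\mathbb E\|\tilde\theta_k\|^2=O(1/k)$. ∎

### 4.4 Proof of Proposition 1

By (8), it suffices to show that $\mathbb EV_k$ is bounded. The argument compares estimates within a time window, as in Wang et al. (2023, Section 5.2), but the windows here grow geometrically.

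By Assumption 2.2, $\sum_{l=k+1}^{Lk}\phi_l\phi_l^T\ge(cL-\bar\phi^2)kI_n$ for all integers $L\ge2$ and all $k\ge k_0$, for some $k_0\geq 1$. Fix $L$ so large that this sum is at least $kI_n$. For $k\ge k_0$, put $D_k=\sum_{l=k+1}^{Lk}\mathbb Ee_l^2$. Taking expectations in (13) and summing gives
$$
\max_{k\le l\le Lk}\mathbb EV_l\le\mathbb EV_k+K,\qquad
\mathbb EV_{Lk}\le\mathbb EV_k-cD_k+K. \tag{16}
$$

To bound $\mathbb EV_k$ in terms of $D_k$, apply the pathwise inequalities (9) and (12) at times $l=k+1,\ldots,Lk$ with $\eta=\hat\theta_k$. Write $U_l=\mathbb EV_l(\hat\theta_k)$ and $u_l=e_l(\hat\theta_k)$. Then $U_k=0$, and $\mathbb Eu_l^2\le KU_{l-1}/k$ by (8). Since $u_l$ is $\mathcal F_{l-1}$-measurable,
$$
2\mathbb Eu_ls_l=-2\mathbb E\gamma_lu_le_l\le K(\mathbb Eu_l^2+\mathbb Ee_l^2).
$$
It follows that
$$
U_l\le(1+K/k)U_{l-1}+K\,\mathbb Ee_l^2+K/k .
$$
Since $(1+K/k)^{Lk}\le\exp(KL)$, iteration gives $U_l\le K(1+D_k)$ throughout the window. Hence $\sum_{l=k+1}^{Lk}\mathbb Eu_l^2\le K(1+D_k)$.

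Now $\phi_l^T\tilde\theta_k=e_l-u_l$. By (8) and the choice of $L$,
$$
\mathbb EV_k\le Kk\,\mathbb E\|\tilde\theta_k\|^2\le K\sum_{l=k+1}^{Lk}\mathbb E(e_l-u_l)^2\le K(1+D_k).
$$
Inserting this into (16) gives $\mathbb EV_{Lk}\le(1-c')\mathbb EV_k+K$ for some constant $c'\in(0,1)$. So $\mathbb EV_k$ is bounded along $k=k_0L^j$, $j\ge0$. The first part of (16) extends the bound to all $k\ge k_0$. ∎

## 5 A boundary example

**Example 1.** Let $n=2$, $\theta=0$ and
$$
\Omega=\{(a,b)^T:\ 0\le a\le\delta,\ |b|\le a/2\}.
$$
Let $\phi_k$ alternate between $(1,0)^T$ and $(0,1)^T$, and take any thresholds and any $\sigma>0$. Since $f$ is positive and continuous, (2) holds for small $\delta>0$. Assumptions 2.1–2.4 are then all satisfied.

Here $k\Delta_k\to(2/\rho(0))I_2$, whose diagonal entries are equal and positive. However, $\tilde\theta_k=\hat\theta_k\in\Omega$, so the second diagonal entry of $\mathbb E\tilde\theta_k\tilde\theta_k^T$ is at most one quarter of the first. Hence (7) fails, and the interior condition cannot be dropped from Theorem 3.3.

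## 6 Concluding remarks

Asymptotic efficiency of the IBID algorithm follows from using the update (11) twice. Its squared norm gives a logarithmic bound on $W_k$. Its linear form shows that the information-weighted error equals the score up to terms controlled by $W_k$.

The noise condition (2) enters only through the inequality $2\gamma_k-\hat\beta_k\ge c$. Whether it can be removed for this algorithm, a question raised by Wang et al. (2023, Remark 4.3), is not addressed here.
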